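# Near-optimal quantum lower bounds for the Coherence of sparse well-conditioned matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

The coherence of a matrix is its largest statistical leverage score. Suppose that the matrix has $n$ rows, sparsity $s$ and condition number $\kappa$. Liu and Zhang showed how to estimate its coherence to error $\epsilon$ by a quantum search over the rows, estimating one leverage score at each step. With current subroutines this takes $\tilde O(\sqrt{ns}\,\kappa/\epsilon)$ queries. The $n$ scores all depend on the same few entries, so it is natural to ask whether their estimation can share work. We show that it essentially cannot. For every $\delta>0$, the problem needs $\Omega(\sqrt n\,(\sqrt s\,\kappa/\epsilon)^{1-\delta})$ quantum queries, provided that $s$, $\kappa$ and $1/\epsilon$ exceed suitable constants and $n\ge(s\kappa/\epsilon)^2$. For constant sparsity, the quantum advantage over reading the whole matrix therefore essentially ends at $\kappa/\epsilon=\sqrt n$. A similar bound holds for checking that a sparse matrix is well-conditioned.

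The proof has two main ingredients. The first encodes a bit in $N$ numbers, so that it acts on nearly $N$ dimensions at once and still takes nearly $N$ queries to read. It uses holomorphic sections on hyperbolic surfaces with spectral gap close to $1/4$. The second is a constant-width DNF with quadratically many terms, for which searching over the terms is nearly optimal.

**Keywords** matrix coherence, statistical leverage score, quantum query complexity

## 1 Introduction

**Quantum algorithms for leverage scores, and the cost of their maximum** Leverage scores measure the influence of individual rows on a least squares fit. Their maximum, the coherence, governs how well a matrix can be sampled uniformly [DMMW12]. Building on [HHL09], Liu and Zhang [LZ17] estimate one score of a sparse well-conditioned matrix in time $\tilde O(s\kappa/\epsilon)$, and the coherence in $\sqrt n$ times that.

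This product would be unsurprising if every score had its own input. But for constant $s$ the matrix has only $O(n)$ non-zero entries, a constant number per score, and a query reveals an entry exactly. Overlap of this kind often lets quantum walks beat plain search, as in element distinctness [Amb07]. It also defeats the obvious lower bound, which places small hard instances along the diagonal. If the blocks have $b$ rows, an algorithm can search over the blocks and read them in full, at cost $O(\sqrt{nb})$. Instances of size $\kappa/\epsilon$ thus give at most $\sqrt{n\kappa/\epsilon}$.

The closest earlier lower bounds do not settle the question. Shao [Sha23] shows that estimating the largest score to constant error needs $\tilde\Omega(\kappa)$ uses of a block-encoding. Mande and de Wolf [MdW23] prove a bound of the form $\sqrt n/\epsilon$ for the largest eigenphase of a black-box unitary. Neither model gives access to the entries. With such access, tight joint bounds are known for linear systems [BHK26][Pat26a] and for guided ground-state energy estimation [Pat26b]. In those bounds the dimension is free to grow with the other parameters, whereas here it is part of the bound.

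Our results are as follows.

**Matrix coherence** We use the input class of [LZ17].

**Definition 1.** *The leverage scores of $A\in\mathbb R^{n\times p}$ are $\ell_i=(AA^+)_{ii}$, and its coherence is $c(A)=\max_i\ell_i$. Consider the matrices with $n$ rows, at most $n$ columns, at most $s$ non-zero entries in each row and column, and all non-zero singular values in $[1/\kappa,1]$. Let $Q(n,s,\kappa,\epsilon)$ be the number of quantum queries needed to estimate $c(A)$ on this class to additive error $\epsilon$, with probability $2/3$.*

**Theorem 1.** *For every $\delta\in(0,1)$ there is a constant $C$ such that, for all $s\ge12$, $\kappa\ge C$, $0<\epsilon\le1/10$ and $n\ge(s\kappa/\epsilon)^2$,*
$$Q(n,s,\kappa,\epsilon)\ \ge\ \frac{\sqrt n}{C}\Big(\frac{\sqrt s\,\kappa}{\epsilon}\Big)^{1-\delta}.$$
*This holds even if $A$ has full column rank and the positions of its non-zero entries are known.*

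The theorem covers constant $\kappa$ with small $\epsilon$, as well as constant $\epsilon$ with large $\kappa$. Some restriction on $\kappa$ is necessary: for $\kappa=1$ the scores are the squared row norms, and $O(s\sqrt n)$ queries give $c(A)$ exactly. The matching upper bound follows from known tools (Appendix A).

**Proposition 2.** $Q(n,s,\kappa,\epsilon)=\tilde O(\sqrt{ns}\,\kappa/\epsilon)$, *where $\tilde O$ hides factors polylogarithmic in $ns\kappa/\epsilon$.*

For constant sparsity the restriction on $n$ can be removed.

**Corollary 3.** *Fix $s\ge12$ and $\delta\in(0,1)$, and let $C$ be as in Theorem 1. For all $n$, $\kappa\ge C$ and $\epsilon\le1/10$,*
$$\Omega\big(\min\{n,\sqrt n\,\kappa/\epsilon\}^{1-\delta}\big)\ \le\ Q(n,s,\kappa,\epsilon)\ \le\ \tilde O\big(\min\{n,\sqrt n\,\kappa/\epsilon\}\big).$$

**Checking the condition number** The algorithms above take the bound $\kappa$ as a promise. Our construction also gives a lower bound on the cost of checking it. Write $\sigma_{\min}(A)=\min_{\|v\|=1}\|Av\|$.

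**Theorem 4.** *For every $\delta\in(0,1)$ there is a constant $C$ such that the following holds for $s\ge12$, $\kappa\ge C$ and $n\ge(s\kappa)^2$. For $s$-sparse matrices with $n$ rows and norm at most $1$, distinguishing $\sigma_{\min}(A)\ge1/\kappa$ from $\sigma_{\min}(A)\le1/(2\kappa)$ takes at least $C^{-1}\sqrt n\,(\sqrt s\,\kappa)^{1-\delta}$ quantum queries.*

**Techniques** Take $s$ constant and $N\approx\kappa/\epsilon$. We want a matrix with about $N^2$ rows that has to be read almost entirely. It will contain $N$ hidden bits, each costing about $N$ queries. Each of $N^2$ designated scores will test a conjunction of a few bits.

Each bit must then serve about $N$ scores while occupying only about $N$ rows. Section 3 achieves this with a complex algebraic geometry code. Such codes are used for multiplicative secret sharing over finite fields [CC06]. Over $\mathbb C$ we also need numerical stability, which we derive from the spectral gap of the surface.

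Section 4 shows that the $N^2$ conjunctions, although they overlap heavily, require nearly all $N$ bits to be read. Sherstov [She22] obtained constant-width DNFs of polynomial size with query complexity $N^{1-\delta}$. We need the number of terms to be $N^2$, essentially the least that Grover search permits. Section 5 assembles the matrix.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms. A contraction is a matrix of norm at most $1$. For a function $\varphi$ on a finite set or a compact surface, $\|\varphi\|_q=(\mathbb E|\varphi|^q)^{1/q}$ refers to the uniform *probability* measure. For matrices $W,V$ with equally many rows, $W*V$ is the span of the entrywise products of a column of $W$ and a column of $V$. We fix $\eta\in(0,1/9)$. Constants in $O$, $\Omega$, $\Theta$ and $\lesssim$ may depend on $\eta$.

A value query returns $A_{ij}$ exactly, as a binary string. Location queries convert between the position of a non-zero entry and its rank within its row or column. Our hard instances have $O(\log(s\kappa/\epsilon))$-bit entries and a fixed set of non-zero positions, so location queries reveal nothing.

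Let $F$ be a possibly partial Boolean-valued function on strings over a finite alphabet, and let $Q(F)$ be its bounded-error quantum query complexity. The adversary bound $\mathrm{Adv}(F)$ is the maximum of $\|\Gamma\|$ over real symmetric $\Gamma$ that vanish whenever $F(x)=F(y)$ and satisfy $\|\Gamma\circ\Delta_j\|\le1$ for all $j$. Here $(\Delta_j)_{xy}=1[x_j\ne y_j]$.

**Theorem 5** ([LMR+11], Theorem 1.1 and Lemma 5.2)**.** *$Q(F)=\Theta(\mathrm{Adv}(F))$. If $f$ is a total Boolean function, its composition with independent copies of $F$ satisfies $\mathrm{Adv}(f\circ F)\ge\mathrm{Adv}(f)\,\mathrm{Adv}(F)$.*

Let $F^{(d)}$ be the variant of $F$ in which each input symbol is stored in one unknown cell of an array of $d$ cells, the other cells being blank. The next lemma is a form of the composition theorem of [BHK+11]. Appendix B gives a short proof.

**Lemma 6.** $\mathrm{Adv}(F^{(d)})\ge\frac12\sqrt d\,\mathrm{Adv}(F)$.

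Finally, we use a theorem of Hide, Louder and Magee, which refines [HM23].

**Theorem 7** ([LM22], Theorem 1.8)**.** *There is a sequence of closed hyperbolic Riemann surfaces whose genera tend to infinity, whose systoles are bounded away from zero, and whose first non-zero Laplace eigenvalues $\lambda_1$ tend to $1/4$.*

## 3 Lower bound for decoding a shared bit

We start with an object of constant size.

**Lemma 8.** *There are integers $n_0\ge2$ and $k_0\ge n_0^{1-\eta}$, and contractions $V_0,W_0\in\mathbb C^{n_0\times k_0}$, such that $W_0^TV_0=n_0^{-\eta}I$ and*
$$\|\varphi\|_1\le n_0^{\eta}\,\|\varphi\|_{1/2}\qquad\text{for all }\varphi\in W_0*V_0.\tag{1}$$

*Proof.* Take a surface $X$ from Theorem 7, of large genus $g$. It has area $4\pi(g-1)$ and injectivity radius at least a fixed $r_0\le1$. Constants in this proof do not depend on $g$.

Let $\mathcal L$ be a holomorphic line bundle of degree $\gamma(g-1):=\lfloor(1+\eta/4)(g-1)\rfloor$, with a Hermitian metric of constant curvature. By Riemann–Roch, its holomorphic sections form a space of dimension $h\ge\eta(g-1)/4-1$. Let $\varphi\ne0$ be a holomorphic section of $\mathcal L^2$. Away from its zeros,
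$$\Delta\log|\varphi|=-\frac{2\pi\deg\mathcal L^2}{\mathrm{area}(X)}=-\gamma .$$

*The spectral gap.* Put $p=2/(2+\eta)$, so that $p\gamma\le(1+\eta/4)/(1+\eta/2)<1$. Let $\psi=|\varphi|^{p/2}$. Away from the zeros, $\Delta(\psi^2)=4|\nabla\psi|^2-p\gamma\psi^2$. Integrate this outside discs of radius $r$ around the zeros. The boundary terms are $O(r^p)$ for fixed $\varphi$, so letting $r\to0$ shows that $\psi$ has finite energy and
$$\mathbb E|\nabla\psi|^2=\frac{p\gamma}{4}\,\mathbb E\psi^2 .$$
This is a hyperbolic analogue of an identity of Carlen [Car91]. The Poincaré inequality now gives $(\mathbb E\psi)^2\ge(1-\frac{p\gamma}{4\lambda_1})\,\mathbb E\psi^2$. Since $\lambda_1\to1/4$, for large $g$ we obtain
$$\|\varphi\|_p\lesssim\|\varphi\|_{p/2}\le\|\varphi\|_{1/2}.\tag{2}$$

*Local estimates.* In a Poincaré disc coordinate $w$ centred at $x$, we have $|\varphi|=|F(w)|(1-|w|^2)^\gamma$ on the ball $B(x,r_0)$, with $F$ holomorphic. Let $q\in[1/2,1]$ and $\mathrm{dist}(x,x')\le r_0/2$. Subharmonicity of $|F|^q$ and Cauchy's estimate give
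$$|\varphi(x)|^q\lesssim\int_{B(x,r_0)}|\varphi|^q,\qquad\big||\varphi(x)|-|\varphi(x')|\big|^q\lesssim\mathrm{dist}(x,x')^q\int_{B(x,r_0)}|\varphi|^q.\tag{3}$$
The first bound implies $\|\varphi\|_\infty\lesssim g^{1/p}\|\varphi\|_p$. Together with Eq.(2), it gives
$$\|\varphi\|_1\le\|\varphi\|_\infty^{1-p}\|\varphi\|_p^p\lesssim g^{\eta/2}\|\varphi\|_{1/2}.\tag{4}$$

*Sampling.* Let $x_1,\dots,x_{n_0}$ be a maximal $r$-separated set, and let $\pi$ map each point to a nearest $x_j$. Integrating the second bound in Eq.(3) gives $\int\big||\varphi|-|\varphi|\circ\pi\big|^q\lesssim r^q\int|\varphi|^q$. Fix a constant $r$ so small that the left side is at most $\frac12\int|\varphi|^q$. The cells of $\pi$ have area $\Theta(1)$. Hence $n_0=\Theta(g)$, and the vector $(|\varphi(x_j)|)_j$ has $q$-norm $\Theta(\|\varphi\|_q)$. By Eq.(4), this vector satisfies Eq.(1) for large $g$.

*The matrices.* Identify each fibre $\mathcal L_{x_j}$ isometrically with $\mathbb C$. Sampling is injective on sections of $\mathcal L$, as we see by squaring them. Let the columns of $E\in\mathbb C^{n_0\times h}$ be an orthonormal basis of the sampled sections. Then $E*E$ consists of sampled sections of $\mathcal L^2$.

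Put $\mu=h/n_0=\Omega(1)$. If $E_j$ denotes the $j$-th row and $S$ is a random diagonal sign matrix, then
$$\mathbb E\|E^TSE\|_F^2=\sum_j\|E_j\|^4\ge\mu h .$$
Fix $S$ with $\|E^TSE\|_F^2\ge\mu h$. The $h$ singular values of $E^TSE$ are at most $1$, so some $k_0\ge\mu h/2$ of them are at least $\sqrt{\mu/2}$. Collect these in a diagonal matrix $\Sigma$, with left and right singular vectors $U_1,U_2$. Set
$$V_0=EU_2,\qquad W_0^T=n_0^{-\eta}\,\Sigma^{-1}U_1^*E^TS .$$
Then $W_0^TV_0=n_0^{-\eta}I$ and $W_0*V_0\subseteq S(E*E)$. For large $g$, both matrices are contractions and $k_0\ge n_0^{1-\eta}$. □

We pass to tensor powers, because they have short sparse factorizations. For a large integer $m$, put
$$N=n_0^m,\qquad\Lambda=N^\eta,\qquad K=k_0^m\ge N/\Lambda,\qquad V=V_0^{\otimes m},\qquad W=W_0^{\otimes m}.$$
Thus $W^TV=I/\Lambda$. Let $\mathcal Z=\{z\in\mathbb C^N:W^T\mathrm{diag}(z)V=0\}$. Equivalently, $z\in\mathcal Z$ if $\sum_jz_j\varphi_j=0$ for all $\varphi\in W*V$.

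**Lemma 9.** *For every $J\subseteq[N]$ with $|J|\le N/(4\Lambda)$, there is $h\in\mathcal Z$ with $h_j=1$ on $J$ and $\|h\|_\infty\le4\Lambda$.*

*Proof.* First, Eq.(1) tensorizes. If $\varphi(x,y)$ satisfies it in $x$ with constant $\Lambda_1$ and in $y$ with constant $\Lambda_2$, then Minkowski's inequality gives
$$\mathbb E|\varphi|\le\Lambda_1\mathbb E_y\big(\mathbb E_x|\varphi|^{1/2}\big)^2\le\Lambda_1\big(\mathbb E_x(\mathbb E_y|\varphi|)^{1/2}\big)^2\le\Lambda_1\Lambda_2\big(\mathbb E|\varphi|^{1/2}\big)^2.$$
So for $\varphi\in W*V$, using Cauchy–Schwarz on $J$ and on its complement,
$$\Lambda^{-1/2}\|\varphi\|_1^{1/2}\le\mathbb E|\varphi|^{1/2}\le(|J|/N)^{1/2}\|\varphi\|_1^{1/2}+\|\varphi1_{J^c}\|_1^{1/2}.$$
Hence $\sum_j|\varphi_j|\le4\Lambda\sum_{j\notin J}|\varphi_j|$. The functional $\varphi|_{J^c}\mapsto-\sum_{j\in J}\varphi_j$ is therefore well defined. By Hahn–Banach it equals $\sum_{j\notin J}h_j\varphi_j$ for some $|h_j|\le4\Lambda$. Extend $h$ by $1$ on $J$. □

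We can now define the encoding. Put $\sigma=1/(300\Lambda^4N)$. For $b\in\{0,1\}$, let
$$\mathcal X_b=\{x\in\mathbb C^N:\ \|x\|_\infty\le\tfrac12,\ \ W^T\mathrm{diag}(x)V=(1-b)\,\sigma I_K\}.\tag{5}$$
Let $[x]$ be $x$ with real and imaginary parts rounded toward zero to multiples of $\nu=N^{-3}$. Define the partial function $\mathrm{Dec}$ by $\mathrm{Dec}([x])=b$ for $x\in\mathcal X_b$. It is well defined for large $m$, because $\mathcal X_0$ and $\mathcal X_1$ are at sup-distance at least $\sigma$, and $\nu=o(\sigma)$.

**Lemma 10.** *For large $m$, $Q(\mathrm{Dec})>N/(8\Lambda)$.*

*Proof.* Let $z$ be a standard Gaussian vector in $\mathcal Z$, viewed as a real Euclidean space. For real $y$ put $x(y)=(y\mathbf 1+z)/\Lambda$, and let $y_1=1/(300\Lambda^2N)$. Then $W^T\mathrm{diag}(x(y))V=y\Lambda^{-2}I$. Also $\|z\|_\infty=O(\sqrt{\log N})$ with probability $1-o(1)$. So with that probability $x(0)\in\mathcal X_1$ and $x(y_1)\in\mathcal X_0$.

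Consider an algorithm with $T\le N/(8\Lambda)$ queries, and let $F(y)$ be its mean acceptance probability on $[x(y)]$. Expand the final state according to the index used in each query, allowing an idle index. This writes the acceptance probability as a sum of $(N+1)^{2T}$ functions of $y\mathbf 1+z$. Each of them, say $G$, has modulus at most $1$ and depends on a set $J$ of at most $2T$ coordinates. With $h$ from Lemma 9,
$$\mathbb E\,G(y\mathbf 1+z)=\mathbb E\,G(z+yh)=\mathbb E\big[G(z)\,e^{y\langle h,z\rangle-y^2\|h\|^2/2}\big].$$
The last expression is entire in $y$, with modulus at most $e^{(\mathrm{Im}\,y)^2\|h\|^2/2}$, and $\|h\|^2\le16\Lambda^2N$.

So $F$ extends to an entire function. For $|\mathrm{Im}\,y|\le1$ and large $m$, we have $|F|\le(N+1)^{2T}e^{8\Lambda^2N}\le e^B$, where $B=9\Lambda^2N$. On the real line $|F|\le1$. The three-lines theorem gives $|F(y)|\le e^{B|\mathrm{Im}\,y|}$ in the strip. Cauchy's estimate with radius $1/B$ then gives $|F'|\le eB$ on the real line. Thus $|F(y_1)-F(0)|\le9e/300<0.1$, whereas computing $\mathrm{Dec}$ requires a difference of at least $1/3-o(1)$. □

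## 4 Lower bound for overlapping conjunctions

**Theorem 11.** *There is a constant $L$ such that, for all large $R$, some monotone DNF $f$ with $R$ variables and $M=R^2$ terms, each of width $L$, has $Q(f)\ge R^{1-\eta}$.*

The parameters in this section are
$$\theta=\lceil6/\eta\rceil+1,\quad H=\lceil2/\eta\rceil,\quad k=H\theta+1,\quad L=\lceil4k/\eta\rceil,\quad T_0=\lceil R^{1-\eta/2}\rceil,\quad p=4R^{-2/L}.$$
Choose the terms as independent uniform $L$-subsets of $[R]$. Let $x$ have independent bits, each equal to $1$ with probability $p$. We need two properties.

(a) Any $t\le T_0$ terms together contain at least $(L-\theta+1)t$ variables.

(b) $\Pr_x[f(x)=1]\ge0.9$.

For (a), reveal the elements of $t$ terms one at a time. Each repeats an earlier element with conditional probability at most $Lt/R$. So (a) fails with probability at most $\sum_{t\le T_0}M^t2^{Lt}(Lt/R)^{(\theta-1)t}=O(1/R)$.

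For (b), $x$ has weight at least $pR/2$ with probability $1-o(1)$. A random term is then satisfied with probability at least $(p/3)^L=(4/3)^L/M$. Thus $\Pr_{f,x}[f(x)=0]\le0.01$, and (b) holds with probability at least $0.9$ by Markov's inequality. Fix $f$ with both properties.

For $u\in[0,1]^R$ and a term $a$, write $u(a)=\sum_{j\in a}u_j$ and $|u|=\sum_ju_j$. By (a), every family $\mathcal F$ of at most $T_0$ terms has $\sum_{a\in\mathcal F}u(a)\le|u|+(\theta-1)|\mathcal F|$. If $|u|\le T_0$, it follows that fewer than $T_0$ terms have $u(a)>\theta$, and hence that
$$\sum_a(u(a)-\theta)_+\le|u|.\tag{6}$$

The next lemma marks all terms that meet a set $S$ in many variables, in a way that is stable under changes to $S$. A plain threshold would not be stable, since one new variable can push many terms over it. The lemma supplies a strong form of the dual learning graph solutions of [BR14].

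**Lemma 12.** *There is a map $\alpha:2^{[R]}\to[0,1]^M$ such that*

1. *$\alpha(\emptyset)=0$;*
2. *$\alpha_a(S)=1$ whenever $|S|\le T_0$ and $|S\cap a|\ge k$;*
3. *$\|\alpha(S\cup\{j\})-\alpha(S)\|\le\beta$ for all $S$ and $j$, where $\beta=O(R^{\eta/4})$.*

*Proof.* Put $B=2LR^{1/H}$. We colour $S$ fractionally with $H+1$ colours of increasing price. Precisely, minimize
$$\sum_{i=1}^H\sum_aw_{ia}^2+B\sum_{i=1}^{H+1}i\,|u^i|\quad\text{subject to}\quad u^i\ge0,\quad\sum_{i=1}^{H+1}u^i=1_S,\quad w_{ia}\ge u^i(a)-\theta .$$
Let $\Phi_S$ be the optimum, attained at $(u,w(S))$. Then $w_{ia}(S)=(u^i(a)-\theta)_+$. By first-order optimality, any feasible $(u',w')$ has value at least $\Phi_S+\|w'-w(S)\|^2$. Define $\alpha_a(S)=\min\{1,\sum_iw_{ia}(S)\}$. Item 1 is clear.

For item 3, let $S'=S\cup\{j\}$ with $j\notin S$. Giving $j$ the last colour shows that $\Phi_{S'}\le\Phi_S+B(H+1)$. Deleting $j$ from an optimal solution for $S'$, while keeping $w(S')$, gives a feasible solution for $S$ of value at most $\Phi_{S'}$. Hence $\|w(S')-w(S)\|^2\le B(H+1)$, and we may take $\beta^2=BH(H+1)$.

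For item 2, fix $i\le H$ and suppose that $u^{i+1}_j>0$. Moving a little of this mass to colour $i$ cannot decrease the objective, so $2\sum_{a\ni j}w_{ia}\ge B$. Summing over such $j$ and using Eq.(6),
$$|u^{i+1}|\le|\mathrm{supp}\,u^{i+1}|\le\frac{2L}{B}\sum_aw_{ia}\le R^{-1/H}|u^i| .$$
Thus $|\mathrm{supp}\,u^{H+1}|\le|S|/R<1$, and the last colour is unused. Consequently $\sum_iw_{ia}\ge|S\cap a|-H\theta\ge1$. □

*Proof of Theorem 11.* We first show that finding a satisfied term is hard, using Zhandry's idea of recording queries in the Fourier basis [Zha19]. Consider an algorithm with $T\le T_0$ queries that outputs a term. View its state $\psi_t$ after $t$ queries as a vector-valued function of the random input $x$. Expand it in the orthonormal basis $\chi_S=\prod_{j\in S}(x_j-p)/\sqrt{p(1-p)}$.

When the query register holds $j$, the query $O$ multiplies by $(-1)^{x_j}$. It maps $\chi_S$ to a unit vector in the span of $\chi_S$ and $\chi_{S\triangle\{j\}}$. In particular $\psi_t$ is supported on $|S|\le t$.

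Let $\alpha_a$ act by $\chi_S\mapsto\alpha_a(S)\chi_S$. Let $\Pi_a$ multiply by the indicator that $a$ is satisfied, and let $P_a$ project onto the $\chi_S$ with $|S\cap a|\le k$. On the variables of $a$, $\Pi_a$ is the projection onto the unit vector $\prod_{j\in a}(\sqrt p+\sqrt{1-p}\,\chi_{\{j\}})$. Therefore
$$\|\Pi_aP_a\|^2\le2^Lp^{L-k}=:\omega^2,\qquad\omega=O(R^{-1+\eta/4}).$$

Define $\Psi_t^2=\sum_a\|\Pi_a\alpha_a\psi_t\|^2$. Then $\Psi_0=0$, and input-independent unitaries do not change $\Psi_t$. Since $O$ commutes with $\Pi_a$,
$$\Pi_a\alpha_aO\psi_t=O\,\Pi_a\alpha_a\psi_t+\Pi_a[\alpha_a,O]\psi_t .$$
The commutator sends the component $(j,S)$ to $(j,S\triangle\{j\})$, with a coefficient of modulus at most $|\alpha_a(S\triangle\{j\})-\alpha_a(S)|$. For $t<T$, item 2 of Lemma 12 shows that $[\alpha_a,O]\psi_t$ lies in the range of $P_a$. Item 3 gives $\sum_a\|[\alpha_a,O]\psi_t\|^2\le\beta^2$. Hence $\Psi_{t+1}\le\Psi_t+\beta\omega$.

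Let $E_a$ be the mutually orthogonal projections onto the outputs. The vector $(1-\alpha_a)E_a\psi_T$ also lies in the range of $P_a$. So the square root of the success probability is
$$\Big(\sum_a\|\Pi_aE_a\psi_T\|^2\Big)^{1/2}\le\Psi_T+\omega\le(T\beta+1)\,\omega .$$
Success probability $1/2$ therefore requires $\Omega(R^{1-\eta/2})$ queries.

Finally, if $f(x)=1$, then $L$ binary searches find the variables of a satisfied term, from the largest to the smallest. Each step evaluates $f$ with all variables set to zero except a prefix and those already found. With error reduction and (b), this solves the search problem with $O(Q(f)\log^2R)$ queries. The theorem follows. □

## 5 Lower bound for matrix coherence

Let $d=\lfloor s/12\rfloor$, $R=Nd$ and $M=R^2$, where $N=n_0^m$ is chosen below. Let $f$ be the DNF of Theorem 11. Encode its variables $b_1,\dots,b_R$ by vectors $x^{(i)}\in\mathcal X_{b_i}$, and let $u_a$ be the number of false variables in the term $a$.

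Call a contraction a *layer* if its rows are orthogonal and it has at most two non-zero entries in each row and column. Direct sums of layers are layers. By the SVD and the factorization of unitaries into two-level unitaries, a contraction with both dimensions at most $q$ is a product of $O(q^2)$ layers with dimensions at most $q$. Applying one tensor factor at a time, $V$ and $W^T$ are products of $O(m)$ layers with dimensions at most $N$.

For a parameter $\xi\in[0,1]$, consider the following map on $\mathbb C^M$.

1. Split each coordinate $a$ isometrically into $L+1$ equal branches. One is a bias branch, and the others correspond to the variables of $a$.
2. If variable $i$ occurs in $t_i$ terms, embed its branches as distinct coordinates of $\lceil t_i/(Kd)\rceil$ copies of $\mathbb C^K\otimes\mathbb C^d$. We call these copies bundles.
3. Apply $(W^T\mathrm{diag}(x^{(i)})V)\otimes I_d$ to each bundle of variable $i$, and multiply the bias branches by $\xi$.
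4. Apply the transposes of steps 2 and 1.

By Eq.(5), this gives a product of layers
$$G_D\cdots G_1=\mathrm{diag}\Big(\frac{\xi+\sigma u_a}{L+1}\Big),\qquad D\le C_1m,\tag{7}$$
where $C_1$ depends only on $\eta$. Only one layer depends on the input, and it is diagonal. There are at most $R+LM/(Kd)$ bundles, so every dimension that occurs is at most $(L+2)M\Lambda$.

Put $\rho=n_0^{-\eta/C_1}$, a constant below $1$, and $\tau=\rho^D/(L+1)\ge1/((L+1)\Lambda)$. Write $\zeta_a=\tau(\xi+\sigma u_a)$. The construction below is a variant of the damped history matrices of [HHL09]. Hidden cyclic shifts are also used in [BHK26].

> **Construction HARD**
>
> **Input:** Parameters $\lambda,\xi\in[0,1]$, and $R$ instances of $\mathrm{Dec}^{(d)}$. The array $(i,j)$ holds $[x^{(i)}_j]$ in cell $r_{ij}\in\mathbb Z_d$.
>
> **Output:** A real $s$-sparse matrix.
>
> 1. Form the layers $G_t$ from the input values, and the diagonal matrices $S_t=I-\rho^2G_tG_t^*$. Define $A$ on $v=(v_0,\dots,v_D)$ by
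> $$Av=\Big(\lambda v_0,\ \ \big(S_t^{-1/2}(v_t-\rho G_tv_{t-1})\big)_{t=1}^D,\ \ v_D\Big).$$
> 2. In the input-dependent layer, the rows of each bundle of variable $i$ are indexed by $(j,c)\in[N]\times\mathbb Z_d$. Move row $(j,c)$ to position $(j,c+r_{ij})$.
> 3. Replace every row after the first $M$ by two copies of it, each divided by $\sqrt2$.
> 4. Multiply by $(1-\rho)/4$, and replace each complex entry by its real $2\times2$ representation.
> 5. In every position that can be non-zero, round the entry to a nearest odd multiple of $2^{-\lceil\log_2(s/\nu)\rceil}$.

After Step 2, an entry in row $(j,c')$ and in a column indexed by $(j,c)$ is determined by cell $c'-c$ of the array $(i,j)$. So every entry depends on at most one input cell. At that point each row and column has at most $3d$ positions that can be non-zero, and after Step 4 it has at most $12d\le s$. Step 5 makes all these positions non-zero. The output has $O(mM\Lambda)$ rows, which is at most $M\Lambda^2$ for large $m$, and fewer columns than rows.

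We first analyze the matrix $A$ of Step 1, formed with the unrounded $x^{(i)}$.

**Lemma 13.** *We have $\|A\|\le2/(1-\rho)$, and*
$$(1-\rho)^2\|v\|^2\le(1-\lambda^2)\|v_0\|^2+\|Av\|^2,\tag{8}$$
$$\min_{v_1,\dots,v_D}\|Av\|^2=\sum_a\Big(\lambda^2+\frac{\zeta_a^2}{2-\zeta_a^2}\Big)|v_{0,a}|^2.\tag{9}$$
*If $\lambda>0$, then $\sigma_{\min}(A)\ge\lambda(1-\rho)$, and row $a\le M$ has leverage score $1/(1+r(\zeta_a))$, where $r(\zeta)=\zeta^2/(\lambda^2(2-\zeta^2))$.*

*Proof.* Put $e_0=v_0$ and $e_t=v_t-\rho G_tv_{t-1}$. Then $(1-\rho)\|v\|\le\|e\|\le(1+\rho)\|v\|$, and $(1-\rho^2)I\preceq S_t\preceq I$. This gives Eq.(8), and also $\|A\|^2\le1+\frac{1+\rho}{1-\rho}=\frac2{1-\rho}$.

Let $P_t=\rho^{D-t}G_D\cdots G_{t+1}$, so that $P_D=I$ and $P_0=\mathrm{diag}(\zeta_a)$ by Eq.(7). With $w_t=S_t^{-1/2}e_t$, we must minimize $\|v_D\|^2+\sum_t\|w_t\|^2$ subject to
$$v_D-\sum_{t=1}^DP_tS_t^{1/2}w_t=P_0v_0 .$$
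The Gram matrix of this constraint telescopes:
$$I+\sum_{t=1}^DP_tS_tP_t^*=I+\sum_{t=1}^D\big(P_tP_t^*-P_{t-1}P_{t-1}^*\big)=2I-P_0P_0^* .$$
The minimum is thus $v_0^*P_0^*(2I-P_0P_0^*)^{-1}P_0v_0$, which proves Eq.(9).

For $\lambda>0$, the bound on $\sigma_{\min}$ follows from Eq.(8) and $\lambda\|v_0\|\le\|Av\|$. The form in Eq.(9) is the Schur complement of $A^*A$ onto $v_0$, so its inverse is the $v_0$-block of $(A^*A)^{-1}$. The score of row $a$ is $\lambda^2((A^*A)^{-1})_{aa}$, as claimed. □

Now set $\lambda=8/((1-\rho)^2\kappa)$ and $\xi=\lambda/3$. Let $N$ be the largest power of $n_0$ with
$$N^{1+6\eta}\le\frac1{4500(L+1)^2\lambda\epsilon}.$$
For $\kappa\ge C$ with $C$ large, we have $\lambda\le1$, and $m$ is as large as the previous sections require. Moreover $N^{1+6\eta}=\Theta(\kappa/\epsilon)$, $N^{1+6\eta}\le\kappa/\epsilon$ and $\tau^2\sigma\ge15\lambda\epsilon$.

Next we compute the coherence. Step 2 only permutes rows. Step 3 preserves $A^*A$ and leaves every duplicated row with score at most $1/2$. Step 4 repeats each score twice and puts the singular values in $[2/\kappa,1/2]$.

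A satisfied term has $\zeta_a=\zeta_*:=\tau\lambda/3$. Since $r(\zeta_*)\le1/9$, its row has score $c_*:=1/(1+r(\zeta_*))\ge0.9$. An unsatisfied term has $\zeta_a\ge\zeta_*+\tau\sigma$, and so
$$r(\zeta_a)-r(\zeta_*)\ge\frac{\zeta_a^2-\zeta_*^2}{2\lambda^2}\ge\frac{\tau^2\sigma}{3\lambda}\ge5\epsilon .$$
Its score is smaller than $c_*$ by at least $5\epsilon/(\frac{10}9\cdot\frac{29}{18})>2.7\epsilon$. Also $c_*-1/2\ge4\epsilon$. Thus the coherence equals $c_*$ if $f(b)=1$, and is at most $c_*-2.7\epsilon$ otherwise.

Using $[x^{(i)}]$ in place of $x^{(i)}$, and then applying Step 5, changes the matrix by $O(\nu)$ in norm. The matrix has full column rank with $\sigma_{\min}\ge2/\kappa$, so its range projection changes by $O(\kappa\nu)$. This is $o(\epsilon)$, because $\kappa/\epsilon=O(N^{5/3})$. For large $C$, the singular values stay in $[1/\kappa,1]$, and the two cases remain separated by more than $2\epsilon$.

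It remains to count queries. We have $M\Lambda^2=d^2N^{2+2\eta}\le(s\kappa/\epsilon)^2\le n$. Place $q=\lfloor n/(M\Lambda^2)\rfloor$ independent instances along the diagonal, and pad with zero rows. An $\epsilon$-estimate of the coherence then computes $\mathrm{OR}_q\circ f\circ\mathrm{Dec}^{(d)}$, and each matrix query costs $O(1)$ input queries. Since $\mathrm{Adv}(\mathrm{OR}_q)=\sqrt q$, Theorems 5 and 11 and Lemmas 6 and 10 give
$$Q(n,s,\kappa,\epsilon)=\Omega\Big(\frac{\sqrt n}{R\Lambda}\cdot R^{1-\eta}\cdot\sqrt d\cdot\frac N\Lambda\Big)=\Omega\big(\sqrt n\;d^{1/2-\eta}N^{1-3\eta}\big).$$
As $(1-3\eta)/(1+6\eta)\ge1-9\eta$, taking $\eta=\delta/9$ proves Theorem 1.

For Corollary 3, the upper bound is the better of Proposition 2 and reading the matrix. The lower bound is immediate if $n\ge(s\kappa/\epsilon)^2$. Otherwise, decrease $\kappa$ and increase $\epsilon$, within their allowed ranges, until $s\kappa/\epsilon=\sqrt n$. This only makes the problem easier, and it is possible unless $n=O(1)$. Theorem 1 then gives $\Omega(n^{1-\delta})$.

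The proof of Theorem 4 is in Appendix A.

## 6 Concluding remarks

Up to an arbitrarily small loss in the exponent, the coherence of a sparse well-conditioned matrix costs $\sqrt n$ times the best known cost of one leverage score. Two questions remain. First, the loss in our bound comes from tensoring a fixed surface and from the constant width of the DNF, and we do not know whether it can be made polylogarithmic. Second, for growing $s$ we have not determined the complexity when $n<(s\kappa/\epsilon)^2$.

## A The upper bound and the condition number

### A.1 Proof of Proposition 2

By [BHK26, Theorem 2], an $s$-sparse Hermitian contraction has a block-encoding with constant normalization and error $\epsilon'$ that uses $O(\sqrt s\log(1/\epsilon'))$ queries. Apply this to the Hermitian dilation of $A$. By [Sha23, Theorem 10], $\tilde O(\kappa/\epsilon)$ uses of such an encoding estimate any given score to error $\epsilon/4$. Taking medians reduces the failure probability to $1/(100n^2)$.

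Run this estimator on a uniformly random row. Its output exceeds a threshold $t$ with probability at least $1/(2n)$ if $c(A)>t+\epsilon/4$, and at most $1/(100n^2)$ if $c(A)<t-\epsilon/4$. Amplitude estimation separates these cases with $O(\sqrt n)$ repetitions. A binary search on $t$ completes the proof.

### A.2 Proof of Theorem 4

Use Construction HARD with $\lambda=\xi=0$. If some term is satisfied, then its $\zeta_a$ is $0$, and Eq.(9) shows that $A$ has a non-zero kernel. Otherwise Eq.(9) gives $\|Av\|^2\ge(\tau\sigma)^2\|v_0\|^2/2$, and Eq.(8) gives
$$\sigma_{\min}(A)\ge(1-\rho)\tau\sigma/2=\Omega(N^{-1-5\eta}).$$
Let $N$ be the largest power of $n_0$ with $N^{1+6\eta}\le\kappa$. For large $\kappa$, the smallest singular value after Step 4 is either $0$ or at least $2/\kappa$. Rounding changes it by $O(\nu)=o(1/\kappa)$. Since $M\Lambda^2\le(s\kappa)^2\le n$, the direct sum and the query count of Section 5 apply, with $\kappa$ in place of $\kappa/\epsilon$.

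## B Hiding symbols in arrays

We prove Lemma 6. Let $\Gamma$ be an optimal adversary matrix for $F$, and let $P$ be the $d\times d$ projection with all entries $1/d$. An input of $F^{(d)}$ consists of a string $x$ and one position for each symbol. Define $\Gamma'$ to have $(x,y)$-block $\Gamma_{xy}\bigotimes_jB_j$, where $B_j=I$ if $x_j=y_j$ and $B_j=P$ otherwise.

Diagonalize $P$ in each factor. Then $\Gamma'$ becomes a direct sum of copies of the matrices $\Gamma\circ1[x_J=y_J]$, where $J$ ranges over sets of coordinates. Each is a block-diagonal part of $\Gamma$, and $J=\emptyset$ occurs. So $\|\Gamma'\|=\|\Gamma\|$.

Now keep only the entries whose two inputs differ in cell $c$ of array $j$. The blocks with $x_j=y_j$ vanish. In the others, the $j$-th factor $P$ is cut down to its $c$-th row and column, a matrix of norm at most $2/\sqrt d$. The remaining factors form the same construction applied to $\Gamma\circ\Delta_j$, which has norm at most $1$. Hence $\frac12\sqrt d\,\Gamma'$ is a feasible adversary matrix for $F^{(d)}$. □
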